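# Smooth Pre-Activation Shortcuts Can Make ResNet-Based Adaptive Control Self-Excited

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptation law of a pre-activation ResNet controller is shown to be capable of sustaining a tracking error when the plant model is exact and feedback alone would track exponentially. The result holds for plants with at least two degrees of freedom and for tanh, sigmoid, or Swish networks that meet a mild width condition. For any feedback gains, learning rate matrix, and search space, some smooth periodic target produces a locally exponentially stable periodic orbit with nonzero tracking error. The orbit exists for all sufficiently small leakage gains, including zero. With slow adaptation and a large search space, the peak error can be made arbitrarily large. The targets are constructed for the given controller and have rapidly varying velocity. If the pre-activations are removed, no such orbit exists under a scalar learning rate, zero leakage, and inactive projection.

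## I. Introduction

Neural network (NN) adaptive controllers rest on an energy balance, in which the update law stores the energy that the adaptive term exchanges with the tracking error. Passivity was central to early NN designs [2], [3]. Lyapunov-based laws were later derived for all layers of a deep neural network (DNN) [4] and of a residual neural network (ResNet) [5]. Recently, Nino et al. [1] added a zeroth block and smooth pre-activation shortcuts, motivated by [6], and established convergence to a neighborhood of the target.

Such a bound does not say where the remaining error comes from. If there is nothing to learn, can the adaptation keep an error alive by itself?

Classical failures of adaptive control are driven by unmodeled dynamics or disturbances [7], loss of excitation [8], or leakage [9]. Gradient laws are also known to be inadequate for some nonlinear parameterizations [10]. The closest recent works are [11], which describes the lossless structure of linearly parameterized adaptation and discusses DNNs through their Jacobians, and [12, App. I.3], which identifies a power term caused by hidden-layer drift in a DNN that approximates an uncertainty. To the author's knowledge, no stable error oscillation has been established for an NN controller acting on an exactly modeled, already stabilized plant.

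This work shows that the architecture of [1] has such oscillations and that the pre-activation is responsible. Theorem 1 is an elementary baseline. Under a scalar learning rate and stated conditions on leakage and projection, a scaling symmetry forces the error to zero for a DNN and for a ResNet without pre-activation. Related scaling identities underlie results on loss landscapes [13] and on conservation laws of training [14].

The key contribution is Theorem 2. For every network satisfying Assumption 1, and for any feedback gains, learning rate, and search space, it constructs a target that produces a stable oscillation whenever the leakage is small. The proof first shows that the pre-activated ResNet cannot rescale its own output, even infinitesimally. This step is related to identifiability results for tanh networks obtained by pole analysis [15], [16]. Here Ax's theorem [17] is used, which also accommodates Swish and shortcuts. The resulting rigidity lets a target hold the weights in place while the network does net work on the plant. The remaining tools are relaxed controls [18] and passivity-based averaging [19].

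## II. Deep Residual Neural Network Model

The ResNet of [1] has input $\kappa\in\mathbb R^{4n}$, parameter vector $\Theta$, and output $\Psi(\kappa,\Theta)\triangleq\kappa_{b+1}\in\mathbb R^n$, where

$$\kappa_1\triangleq\Phi_0(\kappa),\qquad \kappa_{i+1}\triangleq\kappa_i+\Phi_i(\psi_i(\kappa_i)),\quad i=1,\dots,b. \tag{1}$$

The pre-activation $\psi_i$ acts componentwise. Each block $\Phi_i$ is fully connected, with biases and at least one hidden layer. Write $\Phi_i=W_i\phi_i+\beta_i$, where $\phi_i\in\mathbb R^{m_i}$ is the last hidden layer of the block. Then

$$\Psi=\sum_{i=0}^b(W_i\phi_i+\beta_i). \tag{2}$$

**Assumption 1.** The dimensions satisfy $n\ge2$, $b\ge1$, $\sum_{i=0}^{b-1}m_i\ge n$, and $\sum_{i=1}^{b}m_i\ge n$. Each activation and pre-activation is $\tanh y$, the sigmoid $1/(1+\mathrm e^{-y})$, or Swish $y/(1+\mathrm e^{-y})$.

The network flown in [1] has $b=4$ and $m_i=2$, so it satisfies Assumption 1 for $2\le n\le8$.

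A *unit* is a hidden neuron or a component of some $\psi_i$. Units are numbered in order of evaluation, and unit $j$ has argument $y_j$ and value $s_j=\sigma_j(y_j)$. The units form layers. The first layer has $L$ units and bias $a_1$, and the others satisfy

$$y^{(\ell)}=A_\ell s^{(\ell-1)}+a_\ell+\pi_\ell,\qquad \ell\ge2. \tag{3}$$

Here $\pi_\ell=\kappa_{i-1}$ if layer $\ell$ is $\psi_i$ with $i\ge2$, and $\pi_\ell=0$ otherwise. Thus, $\pi_\ell$ is zero or the argument of an earlier layer. The pairs $(W_i,\beta_i)$ with $i<b$ are among the pairs $(A_\ell,a_\ell)$.

Let the input move along a line with parameter $\tau$. A function of $\tau$ is called *affine* if it is a constant-coefficient combination of $1,\tau,s_1,s_2,\dots$. Define the fields $\mathbb K_0\triangleq\mathbb C(\tau)$ and $\mathbb K_j\triangleq\mathbb K_{j-1}(s_j)$. Let $\partial_\zeta$ denote differentiation in the parameter direction $\zeta$.

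**Lemma 1.** *Suppose that the slopes of the first-layer arguments along the line are linearly independent over $\mathbb Q$, and that so are the entries of each column of each $A_\ell$, $\ell\ge2$. For the activations of Assumption 1, the following hold.*

*(a) The functions $\tau,s_1,s_2,\dots$ are algebraically independent over $\mathbb C$.*

*(b) If $z_j\in\mathbb K_{j-1}$ and $\sum_j\sigma_j'(y_j)z_j$ is affine, then every $z_j$ is zero.*

*(c) Each $\partial_\zeta y_j$ lies in $\mathbb K_{j-1}$. If it vanishes for one unit, then it vanishes for all units of all earlier layers.*

*Proof.* Ax's theorem [17] states that if power series $y_1,\dots,y_j$ in $\tau$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y_1,\dots,y_j,\mathrm e^{y_1},\dots,\mathrm e^{y_j})$ has transcendence degree at least $j+1$ over $\mathbb C$.

(a) Suppose that $\tau,s_1,\dots,s_{j-1}$ are algebraically independent. Consider a nontrivial rational combination of $y_1,\dots,y_j$, and let $\ell$ be the last layer that occurs in it. By (3) and the hypothesis, the coefficient of any component of $s^{(\ell-1)}$, or of $\tau$ if $\ell=1$, is nonzero. Hence, the combination is not constant, and Ax's theorem applies.

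For $i\le j$, the function $y_i$ lies in $\mathbb K_{i-1}$. Moreover, $\mathrm e^{y_i}$ is algebraic over $\mathbb K_i$, because the three activations give, respectively,
$$\mathrm e^{2y}=\frac{1+s}{1-s},\qquad \mathrm e^{y}=\frac s{1-s},\qquad \mathrm e^y=\frac s{y-s}.$$
Therefore, $\mathbb K_j$ has transcendence degree $j+1$, which completes the induction.

(b) The derivative $\sigma'(y)$ equals $1-s^2$, $s-s^2$, or $s+(s-s^2)/y$. Thus, $\sigma_j'(y_j)$ is a polynomial of degree exactly two in $s_j$ over $\mathbb K_{j-1}$. If $j$ is the last index with $z_j\ne0$, the sum has a nonzero $s_j^2$ coefficient. By (a), it is not affine.

(c) Let $c_{ji}$ be the coefficient of $s_i$ in $y_j$. The chain rule gives $\partial_\zeta y_j=\sum_{i<j}c_{ji}\sigma_i'(y_i)\partial_\zeta y_i$ plus an affine element of $\mathbb K_{j-1}$, so the first claim follows by induction. If $\partial_\zeta y_j=0$, then (b) gives $c_{ji}\partial_\zeta y_i=0$ for all $i$. Since $c_{ji}\neq0$ throughout the preceding layer, the second claim follows layer by layer. ∎

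Let $w_j$ be the column that multiplies $s_j$ in (2), with $w_j=0$ if $s_j$ does not occur there. Then

$$\partial_\zeta\Psi=\sum_jw_j\,\sigma_j'(y_j)\,\partial_\zeta y_j+\text{affine terms}. \tag{4}$$

Define the Jacobians $J\triangleq\partial\Psi/\partial\Theta$ and $G\triangleq\partial\Psi/\partial a_1\in\mathbb R^{n\times L}$.

## III. Problem Formulation

The plant and target in [1] are $\ddot q=f(q,\dot q)+gu+\omega(t)$ and $\ddot q_d=f_d(q_d,\dot q_d)$, where $g$ is known and has full row rank. With $e\triangleq q_d-q$, $r\triangleq\dot e+k_1e$, and $\kappa\triangleq(q,\dot q,q_d,\dot q_d)$, the controller is
$$u=g^+\big((1-k_1^2)e+(k_1+k_2)r+\Psi(\kappa,\widehat\Theta)\big),\qquad k_1,k_2>0.$$

The uncertainty enters the error dynamics only through $f_d-f-\omega$. This work considers the *exact-model case*, in which that term vanishes. Within the setting of [1], it occurs when $f=0$ and $\omega=\ddot q_d$. The same error system arises when there is no disturbance and both $f$ and $\ddot q_d$ are cancelled by feedforward. The closed loop is

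$$\dot e=r-k_1e,\qquad \dot r=-e-k_2r-\Psi(\kappa,\widehat\Theta),\qquad \dot{\widehat\Theta}=\operatorname{proj}_\mho\!\big(\Gamma(J^\top r-k_3\widehat\Theta)\big). \tag{5}$$

Here $\Gamma=\Gamma^\top\succ0$ is the learning rate and $k_3\ge0$ is the leakage gain. The search space $\mho$ is compact and convex, has smooth boundary, and contains the origin in its interior.

The projection is inactive in the interior of $\mho$. For a projection with a boundary layer, "interior" is understood to exclude that layer. When $\Gamma$ is scalar and $\mho$ is a ball about the origin, the projection subtracts a nonnegative multiple of $\widehat\Theta$.

Let $\xi\triangleq(e,r)$ and $\Delta(\xi)\triangleq k_1\|e\|^2+k_2\|r\|^2$. Then

$$\tfrac{\mathrm d}{\mathrm dt}\tfrac12\|\xi\|^2=-\Delta(\xi)-r^\top\Psi. \tag{6}$$

With the network switched off, the error therefore decays globally and exponentially.

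A *periodic target* is a smooth periodic solution of $\ddot q_d=f_d(q_d,\dot q_d)$ for some smooth $f_d$. A *parasitic orbit* is a locally exponentially stable periodic solution of (5) on which $e\not\equiv0$ and $\widehat\Theta$ stays in the interior of $\mho$. The objective is to construct periodic targets that produce parasitic orbits.

## IV. Target Synthesis

Assumption 1 is in force throughout this section.

### A. Selection of the Weights

The map $\kappa\mapsto(\xi,q_d,\dot q_d)$ is a linear bijection. Hence, the first-layer parameters can be given linear coordinates in which
$$y^{(1)}=U\xi+Dq_d+A_1\dot q_d+a_1.$$
The notation $\Psi(p,v)$, $J(p,v)$, $G(p,v)$ means evaluation at $\xi=0$, $q_d=p$, $\dot q_d=v$.

A parameter vector is called *regular* if:

1. $U=0$ and $D=A_1$;
2. the entries of each column of each $A_\ell$, $\ell\ge1$, are linearly independent over $\mathbb Q$;
3. $W_b$ has no zero column, and $[W_0\cdots W_{b-1}]$ and $[W_1\cdots W_b]$ have rank $n$.

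Almost every vector that satisfies the first condition is regular. For a regular vector, Lemma 1 applies when $v$ moves along any line parallel to the first coordinate axis.

**Lemma 2.** *Let $\Theta$ be regular.*

*(a) The constant $1$ and the entries of $v$, $\Psi(0,v)$, and $G(0,v)$ are linearly independent functions of $v$.*

*(b) If $J(0,v)\zeta=C\Psi(0,v)+C'v$ for all $v$ and some constant matrices $C,C'$, then $\zeta$ changes only $U$ and $D$.*

*Proof.* (a) Suppose that $\operatorname{tr}(C^\top G)+c_1^\top\Psi+c_2^\top v+c_3=0$. Let $\zeta_j$ be the direction that changes $a_1$ by $C^\top w_j$. The chain rule gives
$$\operatorname{tr}(C^\top G)=\sum_j\sigma_j'(y_j)\,\partial_{\zeta_j}y_j,$$
so Lemma 1(b) yields $\partial_{\zeta_j}y_j=0$ for all $j$. If unit $j$ belongs to one of $\phi_1,\dots,\phi_b$, Lemma 1(c) then gives $0=\partial_{\zeta_j}y^{(1)}=C^\top w_j$. These columns span $\mathbb R^n$, so $C=0$. By (2) and Lemma 1(a), $c_1=0$. Hence, $c_2$ and $c_3$ also vanish.

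(b) By (4) and Lemma 1(b), $\partial_\zeta y_j=0$ throughout the last layer. By Lemma 1(c), all arguments have zero derivative, and therefore so do all values and all $\pi_\ell$.

Denote the components of $\zeta$ by the prefix $\delta$. Differentiating (3) gives $\delta A_\ell s^{(\ell-1)}+\delta a_\ell=0$, so $\delta A_\ell=0$ and $\delta a_\ell=0$ for $\ell\ge2$. Likewise, $\delta A_1v+\delta a_1=0$ for all $v$, so $\delta A_1=0$ and $\delta a_1=0$. The hypothesis reduces to
$$\delta W_b\phi_b+\delta\beta_b=C\Psi+C'v.$$
Comparing the coefficients of $\phi_0,\dots,\phi_{b-1}$ gives $C[W_0\cdots W_{b-1}]=0$, so $C=0$. It follows that $\delta W_b=0$ and, on setting $v=0$, that $\delta\beta_b=0$. ∎

Let $\mathcal V$ be the space of functions of $v$ spanned by $1$ and the entries of $v$, $\Psi(0,v)$, and $J(0,v)$. A finite set is *determining* if the only element of $\mathcal V$ that vanishes on it is zero.

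**Lemma 3.** *There exist a regular $\Theta^\circ$, a vector $c\ne0$, a determining set $\{v_1,\dots,v_K\}$, and numbers $\lambda_i^\circ>0$ with sum one such that, at $\Theta^\circ$,*

$$\sum_i\lambda_i^\circ\,\big(v_i,\ \Psi(0,v_i),\ G(0,v_i)^\top c\big)=0. \tag{7}$$

*The vector $\Theta^\circ$ can be chosen arbitrarily close to the origin. Alternatively, it can be chosen with $\sup_p\|\Psi(p,0)\|$ arbitrarily large.*

*Proof.* Let $\mathbb B$ be the open unit ball in $\mathbb R^n$. Call a map $\mathbb B\to\mathbb R^L$ *balanced* if the origin is interior to the convex hull of its image. Equivalently, no nontrivial combination of its components is nonnegative on $\mathbb B$. This property survives small uniform perturbations and nonzero rescaling of the components. The first task is to make $G(0,\cdot)^\top c$ balanced.

Take $U=0$, $D=A_1$, and $A_2=\alpha\,[1,\epsilon,\dots,\epsilon]$, where the column $\alpha$ and all remaining parameters are small and generic. Then
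$$\Psi=\chi\big(s_1+\epsilon(s_2+\dots+s_L)\big)$$
for an analytic curve $\chi$ that does not depend on $\epsilon$. Smallness gives $\sigma_1'(y_1)>0$ on $\mathbb B$.

Apply Lemma 1(a) to the network with units $2,\dots,L$ deleted. Since $[W_1\cdots W_b]$ has rank $n$, the curve $\chi$ lies in no affine hyperplane. As $n\ge2$, no arc of it is straight. Hence, $\chi'$ and $\chi''$ are independent at some $s_*$ in the interval $s_1(\mathbb B)$. Choose $c$ with $c^\top\chi'(s_*)=0\ne c^\top\chi''(s_*)$. Then $c^\top\chi'(s_1)$ changes sign across the hyperplane section $\mathcal H\triangleq\{v\in\mathbb B:s_1=s_*\}$.

Divide components $2,\dots,L$ of $G^\top c$ by $\epsilon$. As $\epsilon\to0$, component $j$ then converges uniformly to $\sigma_j'(y_j)\,c^\top\chi'(s_1)$. If a combination of these limits with coefficients $d_j$ is nonnegative, the sign change forces
$$\sum_{j=1}^Ld_j\sigma_j'(y_j)=0\quad\text{on }\mathcal H.$$
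Move within $\mathcal H$ in the direction $((A_1)_{12},-(A_1)_{11},0,\dots,0)$. Then $y_1$ is constant, and for generic $A_1$ the slopes of $y_2,\dots,y_L$ are independent over $\mathbb Q$. Lemma 1(b), applied to these units alone, gives $d_2=\dots=d_L=0$, and then $d_1=0$. Thus, $G^\top c$ is balanced for small $\epsilon\neq0$. It remains balanced after a small perturbation to a regular vector.

For the alternative in the statement, add a large multiple of a nonzero vector orthogonal to $c$ to the first column of $W_b$. This leaves $G^\top c$ unchanged and preserves regularity for all but finitely many multiples. The first component of $\phi_b$ is not constant, so the diameter of the range of $\Psi(0,\cdot)$ becomes arbitrarily large. Since $D=A_1$, this range is also that of $\Psi(\cdot,0)$.

The space $\mathcal V$ is finite-dimensional and consists of analytic functions, so $\mathbb B$ contains a finite determining set. By balance, a small negative multiple of the mean of $G^\top c$ over this set is a convex combination of finitely many values of $G^\top c$. Combining the two sets gives points $v_i\in\mathbb B$ and positive normalized weights $\lambda_i^\circ$ for which $G^\top c$ has mean zero.

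Finally, let $\bar v\triangleq\sum_i\lambda_i^\circ v_i$. Replace $v_i$ by $v_i-\bar v$ and $a_1$ by $a_1+A_1\bar v$, and then choose $\beta_b$ so that $\Psi$ has mean zero. These changes give (7) and only translate the functions in $\mathcal V$. They preserve regularity and the diameter of the range, and they keep small parameters small. ∎

### B. Target Design

A *schedule* consists of finitely many velocities $v_i$, piecewise continuous $T$-periodic weights $\lambda_i(t)\ge0$ with sum one, and a $T$-periodic position $p(t)$ with $\dot p=\sum_i\lambda_iv_i$. It represents a target that switches rapidly among the velocities. An overbar denotes the weighted mean at $\Theta^\circ$, as in $\bar J(t)\triangleq\sum_i\lambda_i(t)J(p(t),v_i)$.

Fix $\Gamma_0=\Gamma_0^\top\succ0$ and give the parameter space the inner product $\langle\zeta,\zeta'\rangle\triangleq\zeta^\top\Gamma_0^{-1}\zeta'$. Let $\mathcal U$ be the subspace of directions that change only $U$. Each $Z\in\mathcal U$ is identified with its $L\times2n$ matrix, so that

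$$J(\kappa,\Theta)Z=G(\kappa,\Theta)Z\xi. \tag{8}$$

**Lemma 4.** *There exist a schedule with $p(0)=0$ and weights bounded away from zero, and a smooth $T$-periodic signal $\xi^\circ=(e^\circ,r^\circ)$ with $\xi^\circ(0)=0$, $e^\circ\not\equiv0$, and $r^\circ=\dot e^\circ+k_1e^\circ$, such that:*

*(S1) $\bar\Psi\equiv0$, and the map $\rho\mapsto\sum_i\rho_i\,(1,v_i,\Psi(p(t),v_i))$ is onto for every $t$.*

*(S2) $\bar G^\top r^\circ\equiv0$ and $\int_0^T\bar J^\top r^\circ\,\mathrm dt=0$.*

*(S3) If $\vartheta\in\mathcal U^\perp$ and $Z\in\mathcal U$ satisfy $\bar J\vartheta+\bar GZ\xi^\circ=0$ almost everywhere, then $\vartheta=0$ and $Z=0$.*

*Proof.* Use the velocities of Lemma 3, and let $Y^\circ\triangleq\sum_i\lambda_i^\circ G(0,v_i)$. By Lemma 2(a) and the determining property, the map
$$\lambda\mapsto\sum_i\lambda_i\,\big(1,v_i,\Psi(p,v_i),G(p,v_i)\big)$$
is onto at $p=0$, and hence for small $p$. Therefore, for $(p,\dot p,Y)$ near $(0,0,Y^\circ)$, the value $(1,\dot p,0,Y)$ is attained by positive weights $\lambda(p,\dot p,Y)$ that depend smoothly on their arguments.

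Consider pairs $(Y,d)$ near $(Y^\circ,c)$ with $Y^\top d=0$. Suppose that a matrix $H$ satisfies $YHd=0$ for all these pairs. For each $d$ near $c$, the available $Y$ form a nonempty open subset of the subspace $\{Y:Y^\top d=0\}$, so the identity holds on the whole subspace. Since $n\ge2$, this gives $Hd=0$, and thus $H=0$. By finite dimensionality, finitely many pairs already force $H=0$. Fix such a list.

Let $\varpi\not\equiv0$ be smooth, with compact support in $(0,1)$ and $\int\varpi=0$. Concatenate the following stages, each of unit length.

1. Take $p=0$, $e^\circ=0$, and constant $\lambda$. Use one stage for each member of a finite family of positive normalized vectors that spans $\{\lambda:\sum_i\lambda_i(v_i,\Psi(0,v_i))=0\}$. Such a family exists because this subspace contains $\lambda^\circ$.
2. For each listed pair, take $p=\varepsilon\varpi d$ with $\varepsilon>0$ small, $e^\circ=0$, and $\lambda=\lambda(p,\dot p,Y)$.
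3. For each listed pair, take $p=0$, $e^\circ=\varpi d$, and $\lambda=\lambda(0,0,Y)$.

Property (S1) holds by construction. The signal $r^\circ$ is nonzero only in stages of the third kind. There it is parallel to $d$ and has zero integral, while $\bar G=Y$ and $\bar J$ is constant. This proves (S2).

For (S3), the first stages imply $J(0,v_i)\vartheta=C\Psi(0,v_i)+C'v_i$ for some $C,C'$ and all $i$. The set is determining, so the identity holds for all $v$. By Lemma 2(b), $\vartheta$ changes only $U$ and $D$. The second stages give $Y\,\delta D\,d=0$ for every listed pair, so $\delta D=0$. Hence, $\vartheta\in\mathcal U\cap\mathcal U^\perp=\{0\}$.

Writing $Z=[Z_e\ Z_r]$, the third stages give
$$\varpi\,YZ_ed+(\dot\varpi+k_1\varpi)\,YZ_rd=0.$$
Since $\varpi$ and $\dot\varpi$ are linearly independent, $YZ_ed=YZ_rd=0$ for every listed pair. Thus, $Z=0$. ∎

The next lemma is the standard chattering approximation (cf. [18]), adjusted so that the target obeys an autonomous equation.

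**Lemma 5.** *Every schedule admits a sequence of $T$-periodic targets with the following property. For any smooth $F$, the solutions of $\dot X=F(X,q_d,\dot q_d)$ converge, together with their derivatives in the initial state, to those of the relaxed system $\dot X=\sum_i\lambda_iF(X,p,v_i)$. The convergence is uniform on $[0,T]$ and on compact sets of initial states whose relaxed solutions exist on $[0,T]$.*

*Proof.* Divide $[0,T]$ into short cells. Starting from $p(0)$, use velocity $v_i$ in each cell for a duration equal to the integral of $\lambda_i$ over that cell. The resulting path agrees with $p$ at the cell endpoints, so it is periodic. Mollify it on a much finer scale.

As the cells shrink, $q_d\to p$ uniformly and $\dot q_d$ stays bounded. Moreover, along the relaxed solutions, uniform continuity gives
$$\int_0^t\Big(F(X,p,\dot q_d)-\sum_i\lambda_iF(X,p,v_i)\Big)\mathrm ds\to0$$
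uniformly. Gronwall's inequality yields convergence of the solutions. Adjoining the variational equation yields convergence of the derivatives.

Now add $w\cos(2\pi t/T)+w'\sin(2\pi t/T)$ to $q_d$, where $w,w'\in\mathbb R^n$ tend to zero along the sequence. Equality of $(q_d,\dot q_d)$ at two times that are distinct modulo $T$ determines $(w,w')$ as a smooth function of those times. Vanishing of $(\dot q_d,\ddot q_d)$ at one time determines $(w,w')$ as a smooth function of that time. Since $2n>2$, almost every $(w,w')$ avoids both events. Then $(q_d,\dot q_d)$ traces an embedded circle, and $\ddot q_d$ extends from this circle to a smooth function $f_d$. ∎

## V. Stability Analysis

The networks that can rescale their output are treated first.

**Theorem 1.** *Consider (5) with $\Gamma=\gamma I$, arbitrary smooth activations, and bounded $q_d,\dot q_d$.*

*(a) Let $\mho$ be a ball about the origin. If $b=0$, or if the output of (1) is multiplied by one additional adapted scalar, then $\xi(t)\to0$ for every initial state with $\widehat\Theta(0)\in\mho$ and every $k_3\ge0$.*

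*(b) Let every $\psi_i$ be the identity. Then each solution along which the projection is inactive satisfies*
$$\limsup_{t\to\infty}\frac1t\int_0^t\Delta(\xi)\,\mathrm ds\le k_3\max_{\Theta\in\mho}\|\Theta\|^2,$$
*and $\xi(t)\to0$ if $k_3=0$.*

*Proof.* In each case, there is a constant diagonal matrix $E$ with $JE\Theta=\Psi$. In (a), $E$ equals $1$ on the output layer, or on the added scalar, and $0$ elsewhere.

In (b), multiply all $W_i$ and $\beta_i$ by a common factor, and divide the input weight matrices of blocks $1,\dots,b$ by that factor. Every $\phi_i$ is unchanged, and $\Psi$ is multiplied by the factor. Differentiation gives $E$ with entries in $\{0,\pm1\}$.

The update law has the form $\dot{\widehat\Theta}=\gamma(J^\top r-\varkappa\widehat\Theta)$, where $\varkappa\ge k_3$ in (a) and $\varkappa=k_3$ in (b). By (6), the function $V\triangleq\frac12\|\xi\|^2+\frac1{2\gamma}\widehat\Theta^\top E\widehat\Theta$ satisfies
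$$\dot V=-\Delta(\xi)-\varkappa\,\widehat\Theta^\top E\widehat\Theta.$$
Since $\widehat\Theta$ is bounded, solutions exist for all time, and integration gives the bound in (b). If $E\succeq0$ or $\varkappa=0$, then $\xi\in\mathcal L_2\cap\mathcal L_\infty$. Hence, $\dot\xi$ is bounded, and Barbalat's lemma gives $\xi\to0$. ∎

The pre-activated network is analyzed through its period map, using a standard separation of time scales.

**Lemma 6.** *Let $P(x,z)=\big(P_1(x,z,\mu),\ z+\epsilon P_2(x,z,\mu)\big)$, where $P_1,P_2$ are $\mathcal C^1$. Suppose that the following hold at $X_0=(x_0,z_0)$ and $\mu=0$:*

- *$P_1=x_0$ and $P_2=0$;*
- *$\partial_xP_1$ has spectral radius less than one;*
- *$R\triangleq\partial_zP_2+\partial_xP_2\,S$ is Hurwitz, where $S\triangleq(I-\partial_xP_1)^{-1}\partial_zP_1$.*

*Then, for small $\mu$ and small $\epsilon>0$, the map $P$ has a fixed point $X_\mu$, with $X_\mu\to X_0$ as $\mu\to0$. In a suitable norm, $\|DP\|<1$ on a closed ball about $X_\mu$ that contains $X_0$. The radius can be fixed arbitrarily small in advance.*

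*Proof.* Since $I-\partial_xP_1$ and $R$ are invertible, the implicit function theorem solves $P_1=x$, $P_2=0$. In the coordinates $(x-Sz,z)$,
$$DP=\begin{bmatrix}\partial_xP_1(X_0,0)+o(1)&o(1)\\ \epsilon\,O(1)&I+\epsilon(R+o(1))\end{bmatrix}$$
as $(x,z,\mu,\epsilon)\to(x_0,z_0,0,0)$. Choose norms with $\|\partial_xP_1(X_0,0)\|<1$ and $\|I+\epsilon R\|\le1-3\varsigma\epsilon$, for some $\varsigma>0$ and all small $\epsilon$.

Use the norm $\max\{\theta^{-1}\|x-Sz\|,\|z\|\}$, with $\theta$ so small that the lower left block contributes at most $\varsigma\epsilon$. On a sufficiently small fixed neighborhood, both block rows then have norm less than one. ∎

Any map that is sufficiently $\mathcal C^1$-close to such a $P$ is also a contraction of the ball into itself, with a nearby fixed point.

To obtain a map of this form, the schedule of Lemma 4 is perturbed. Let $\nu(t)\in\mathbb R^n$ be piecewise continuous and $T$-periodic. By (S1), there is a piecewise continuous periodic $\rho(t)$ with
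$$\sum_i\rho_i\,(1,v_i,\Psi(p,v_i))=(0,0,\nu).$$
For small $\eta>0$, the weights $\lambda+\eta\rho$ define a schedule with the same position $p$.

Consider the corresponding relaxation of (5), with $\Gamma=\gamma\Gamma_0$, $k_3=0$, and no projection. Substitute
$$\xi=\eta x=\eta(x_e,x_r),\qquad \widehat\Theta=\Theta^\circ+\eta\vartheta+Z,\qquad \vartheta\in\mathcal U^\perp,\quad Z\in\mathcal U.$$
Since $U=0$ at $\Theta^\circ$ and $Z$ enters only through $Z\xi$, the network output at velocity $v_i$ is
$$\Psi(p,v_i)+\eta\big(J(p,v_i)\vartheta+G(p,v_i)Zx\big)+O(\eta^2).$$
Using $\bar\Psi=0$ and (8) yields

$$\begin{aligned}\dot x_e&=x_r-k_1x_e,\\ \dot x_r&=-x_e-k_2x_r-\bar J\vartheta-\bar GZx-\nu+O(\eta),\\ \dot\vartheta&=\gamma\big(\Gamma_0\bar J^\top x_r+O(\eta)\big),\\ \dot Z&=\gamma\eta^2\big(Q(t,x)+O(\eta)\big).\end{aligned} \tag{9}$$

Here $Q\in\mathcal U$ is defined by $\langle Z',Q(t,x)\rangle=x_r^\top\bar GZ'x$ for all $Z'\in\mathcal U$. The vector $\Gamma_0\bar J^\top x_r$ lies in $\mathcal U^\perp$ because $\bar J$ vanishes on $\mathcal U$. Each remainder is $\eta$ times a function that is smooth in $(x,\vartheta,Z,\eta)$ and piecewise continuous in $t$.

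Since $\bar G^\top r^\circ=0$, the variation of $Q$ at $x=\xi^\circ$ satisfies

$$\langle Z',\delta Q\rangle=\delta x_r^\top\bar GZ'\xi^\circ. \tag{10}$$

**Theorem 2.** *Consider the exact-model closed loop (5) under Assumption 1, with arbitrary $k_1,k_2>0$ and $\Gamma_0=\Gamma_0^\top\succ0$.*

*(a) Let $\Gamma=\Gamma_0$, and let $\mho$ be any search space. There exist a periodic target and constants $\bar k_3,\underline e>0$ such that, for every $k_3\in[0,\bar k_3]$, the system has a parasitic orbit on which the root mean square of $\|e\|$ is at least $\underline e$. Its region of attraction contains an initial state with $e=r=0$.*

*(b) For every $M>0$, there exist a periodic target and constants $\overline\Theta,\bar\gamma,\bar k_3>0$ with the following property. If $\mho$ contains the ball of radius $\overline\Theta$ about the origin, $\Gamma=\gamma\Gamma_0$ with $0<\gamma\le\bar\gamma$, and $k_3\in[0,\bar k_3]$, then the system has a parasitic orbit with $\max_t\|e(t)\|>M$.*

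*Proof of (a).* Choose $\Theta^\circ$ in the interior of $\mho$ by Lemma 3. Set $\gamma=1$ and
$$\vartheta^\circ(t)\triangleq\int_0^t\Gamma_0\bar J^\top r^\circ\,\mathrm ds,\qquad \nu\triangleq-\dot r^\circ-e^\circ-k_2r^\circ-\bar J\vartheta^\circ.$$
By (S2), $(\xi^\circ,\vartheta^\circ,0)$ is a periodic solution of (9) at $\eta=0$ that starts at the origin. The period map has the form in Lemma 6, with fast variable $(x,\vartheta)$, slow variable $Z$, $\mu=\eta$, and $\epsilon=\eta^2$. At the origin and $\eta=0$, (S2) gives $P_2=\int_0^TQ(t,\xi^\circ)\,\mathrm dt=0$.

In the variational equation about this solution, $\delta Z$ is constant and

$$\frac{\mathrm d}{\mathrm dt}\frac12\big(\|\delta x\|^2+\langle\delta\vartheta,\delta\vartheta\rangle\big)=-\Delta(\delta x)-\delta x_r^\top\bar G\,\delta Z\,\xi^\circ. \tag{11}$$

If $\delta x\equiv0$ on $[0,T]$, then $\delta\vartheta$ is constant and $\bar J\delta\vartheta+\bar G\,\delta Z\,\xi^\circ=0$. By (S3), the whole variation is then zero.

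Consequently, when $\delta Z=0$, (11) shows that every nonzero variation loses energy over one period. This verifies the spectral radius condition.

When $\delta Z\ne0$, the initial value $S\,\delta Z$ gives the periodic solution of the variational equation, and $R\,\delta Z=\int_0^T\delta Q\,\mathrm dt$ along it. Using (10) and integrating (11) yields
$$\langle\delta Z,R\,\delta Z\rangle=\int_0^T\delta x_r^\top\bar G\,\delta Z\,\xi^\circ\,\mathrm dt=-\int_0^T\Delta(\delta x)\,\mathrm dt<0.$$
Thus, $R$ is Hurwitz.

By Lemma 6, for small $\eta$ the period map contracts a small ball that contains the state $(\xi,\widehat\Theta)=(0,\Theta^\circ)$. The periodic solution has $e=\eta(e^\circ+o(1))\not\equiv0$. Solutions starting in the ball keep $\widehat\Theta$ close to $\Theta^\circ$, and hence in the interior of $\mho$.

Fix such an $\eta$. By Lemma 5, some periodic target gives a period map that is $\mathcal C^1$-close enough to retain these properties. For this target, the period map depends smoothly on $k_3$. The contraction, the inactivity of the projection, and a positive lower bound on the root mean square error therefore persist on an interval $[0,\bar k_3]$. ∎

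*Proof of (b).* A small oscillation is first used to hold the weights, and a large excursion is then inserted into each period.

By Lemma 3, choose $\Theta^\circ$ and $p_1$ with
$$\|\Psi(p_1,0)\|>(1+k_1k_2)(M+2).$$
Set $\overline\Theta\triangleq\|\Theta^\circ\|+1$ and $\nu\triangleq-\dot r^\circ-e^\circ-k_2r^\circ$.

*Step 1: holding the weights.* Freeze $(\vartheta,Z)$. For small $(\vartheta,Z,\eta)$, the first two equations of (9) have a periodic solution that depends smoothly on these variables and equals $\xi^\circ$ when they vanish. Let $\widehat{\mathcal F}(\vartheta,Z,\eta)$ collect the integrals over one period of the two parenthesized terms in (9) along this solution.

By (S2), $\widehat{\mathcal F}(0,0,0)=0$. For $\zeta=(\delta\vartheta,\delta Z)\ne0$, (10) and the energy balance of the periodic variation $\delta x$ give
$$\langle\zeta,D\widehat{\mathcal F}\,\zeta\rangle=\int_0^T\delta x_r^\top\big(\bar J\delta\vartheta+\bar G\,\delta Z\,\xi^\circ\big)\,\mathrm dt=-\int_0^T\Delta(\delta x)\,\mathrm dt<0,$$
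where strictness follows from (S3). Hence, for small $\eta$, $\widehat{\mathcal F}$ has a zero near the origin at which this quadratic form remains negative definite.

In the original variables, let $\mathcal F(\Theta)$ be the integral over one period of the relaxed value of $\Gamma_0J^\top r$, along the periodic solution with frozen weights $\Theta$. Its components in $\mathcal U^\perp$ and $\mathcal U$ are those of $\widehat{\mathcal F}$ multiplied by $\eta$ and $\eta^2$. With $\delta\Theta=\eta\,\delta\vartheta+\delta Z$, it follows that
$$\langle\delta\Theta,D\mathcal F\,\delta\Theta\rangle=\eta^2\langle\zeta,D\widehat{\mathcal F}\,\zeta\rangle.$$
Thus, $\mathcal F$ has a zero $\Theta_\eta$ with Hurwitz derivative, and $\Theta_\eta\to\Theta^\circ$ as $\eta\to0$.

*Step 2: the excursion.* The target moves from $0$ to $p_1$ in unit time, rests there, and returns in unit time. Let $k_0\triangleq\min\{k_1,k_2\}$, and let $C_0$ bound $\|\Psi(p,v)\|$ at $\Theta^\circ$ over all positions and velocities in use.

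At $\Theta^\circ$, the output does not depend on $\xi$. Hence, there is a compact neighborhood $\mathcal N$ of $\Theta^\circ$, of radius less than $1/2$, with the following property. For $\Theta\in\mathcal N$ and $\|\xi\|\le C_0/k_0+2$, the output differs from its value at $\Theta^\circ$ by at most $k_0$, and $\|\partial\Psi/\partial\xi\|\le k_0/2$.

For frozen weights in $\mathcal N$, (6) shows that this ball of errors is invariant. The same computation for the difference of two solutions shows that they approach each other at rate at least $k_0/2$.

During the rest, the system at $\Theta^\circ$ is linear and has an equilibrium $\xi_1$ with position error $-\Psi(p_1,0)/(1+k_1k_2)$. For frozen weights in $\mathcal N$, every solution in the ball satisfies $\|\xi-\xi_1\|\le1+O(\mathrm e^{-k_0t})$ during the rest, uniformly. Fix the duration of the rest so that $\|e\|>M$ at its end. Then fix $\eta$ with $\Theta_\eta$ in the interior of $\mathcal N$.

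*Step 3: concatenation.* Form a schedule from one excursion followed by $N$ periods of the perturbed schedule. For each frozen $\Theta\in\mathcal N$, it has a unique periodic solution in the ball. Define $\mathcal F_N$ from this solution in the same way as $\mathcal F$.

After the excursion, this solution approaches that of Step 1 exponentially, with constants independent of $N$. The derivatives of the two solutions with respect to $\Theta$ solve linear equations with bounded forcing and contraction rate $k_0/2$. They are therefore bounded independently of $N$. Their difference solves such an equation with exponentially decaying forcing, so it also decays exponentially. Consequently,
$$\mathcal F_N=N\mathcal F+O(1)\quad\text{in }\mathcal C^1(\mathcal N).$$
Fix $N$ so large that $\mathcal F_N$ has a zero near $\Theta_\eta$ with Hurwitz derivative.

*Step 4: restoring adaptation.* The period map of the unprojected system has the form
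$$(\xi,\widehat\Theta)\mapsto(P_1,\ \widehat\Theta+\gamma P_2),$$
where $P_2$ is the integral of $\Gamma_0(J^\top r-k_3\widehat\Theta)$. Take $\mu=(\gamma,k_3)$ and $\epsilon=\gamma$. For the relaxed system, Steps 2 and 3 verify the hypotheses of Lemma 6, with $R=D\mathcal F_N$.

These hypotheses concern only $\mu=0$, and they persist at a nearby point under small $\mathcal C^1$ perturbations of $P_1$ and $P_2$. Apply Lemma 5 to the frozen-weight system, augmented with an integrator for $P_2$. This yields a single periodic target for which the hypotheses and the inequality $\max\|e\|>M$ hold. Lemma 6 then gives the required orbit for all sufficiently small $\gamma>0$ and $k_3\ge0$. Its weights remain within distance less than one of $\Theta^\circ$, so the projection is inactive. ∎

*Remark 1.* By (6), a parasitic orbit satisfies $\oint r^\top\Psi\,\mathrm dt=-\oint\Delta(\xi)\,\mathrm dt<0$, although the weights return to their initial values. The network therefore supplies net energy in every period. Consequently, no function of the weights, of either sign, is a storage function for the map $r\mapsto\Psi$ under all network inputs. Without pre-activation, the construction fails at Lemma 2(b), because $\zeta=E\Theta$ satisfies $J\zeta=\Psi$.

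*Remark 2.* Theorem 2 is consistent with the ultimate bound in [1], which does not assert that the error vanishes. The constructed targets may have large accelerations, the error in part (a) may be small, and the constants are not estimated. No claim is made that the oscillation occurred in the flight experiment of [1].

## VI. Conclusion

Under Assumption 1 and sufficiently small leakage, a pre-activation ResNet controller can sustain a stable tracking error on an exactly modeled plant. No choice of feedback gains, learning rate, or search space excludes this behavior for all targets. With a scalar learning rate, removing the pre-activation makes the mean square error vanish with the leakage, as long as the projection is inactive. With a scalar learning rate and a spherical search space, one adapted output gain restores global convergence in the exact-model case. Whether parasitic orbits also occur for $n=1$, or for a stationary or sinusoidal target, remains open.
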